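# A Sharp Threshold for Spurious Local Minima of Multi-distance Support Matrix Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-distance support matrix machine (MDSMM) of Ye and Han classifies $m\times n$ matrices with a regression matrix whose $(i,j)$ entry is multiplied by a learned weight $u_i+v_j$. Its training problem is nonconvex. We ask how many samples it takes to create a local minimizer that is not global, and we answer the question for Gaussian matrices with random labels. Let $m\le n$. The deciding quantity is the number of support vectors of the ordinary SVM on the same data, and its critical value is $m^2n/(4(m+n))$. Below this value, with probability tending to one, every local minimizer is global. Above it, there are at least $(1-o(1))2^{m-1}$ inequivalent local minimizers whose objective value is $1+m/n+o(1)$ times the optimum. For square matrices the transition occurs at about $0.1255\,n^2$ samples.

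**Keywords:** Multi-distance support matrix machine · Spurious local minima · Phase transition · Kac–Rice formula

## 1 Introduction

Matrix classifiers such as the support matrix machine (Luo et al. 2015) exploit the row and column structure of their inputs. Ye and Han (2018) do this by learning one weight for each row and each column, together with a regression matrix. They train the resulting MDSMM by alternating minimization, and remark that nonconvexity allows them to expect only a local optimum. They do not determine whether non-global local optima exist.

The theory of similar parametrizations suggests that they should not. Suppose each coefficient, or each group of coefficients, is written as a weight times a free parameter, and both factors receive a quadratic penalty. For a convex loss, every local minimizer is then global (Hoff 2017; Poon and Peyré 2021). Ziyin and Wang (2023) and Kolb et al. (2023) give extensions, and overlapping groups are handled by duplicating coefficients (Bai et al. 2026). In these models the sign of a weight is immaterial. In the MDSMM two weights are *added*, so they can cancel.

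Landscapes built from Gaussian data have been studied through the Kac–Rice formula (Maillard et al. 2020; Asgari et al. 2025). For smooth single-index losses, Montanari and Saeed (2026) prove that the expected number of local minima is subexponential once the sample size exceeds a sufficiently large multiple of the dimension. They conjecture the exact location of that transition.

We prove an exact transition for the MDSMM, and it runs in the opposite direction: more data create spurious minimizers. The result concerns the original hinge-loss objective and all of its local minimizers. The spurious minimizers we construct have row weights of both signs and column weights near zero. To our knowledge, no landscape result was previously available for this model.

Sect. 2 sets up the problem and derives optimality conditions. Sect. 3 states and proves the threshold, and Sect. 4 discusses its scope. Two probabilistic estimates are proved in the Appendix.

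## 2 Description

### 2.1 Notations

Let $m\le n$, $d=mn$, $\mu=m/(m+n)$ and $\gamma=N/d$, where $N$ is the sample size. We identify $m\times n$ matrices with vectors in $\mathbb R^d$. Their products, powers and absolute values are **entrywise**. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{av}(x)=\bar x$ is the average entry. A *line* is a row or a column.

The $N\times d$ matrix $\mathbf X$ has rows $y_kX_k$, where $X_k$ is the $k$th sample and $y_k=\pm1$ is its label. We write $\mathbf X_S$ for its rows in $S$, and $\mathbf X_{S,E}$ for the submatrix with rows $S$ and columns $E$.

The letters $c$ and $M$ denote small and large positive constants that may change from line to line. We write $a\approx a'$ when $a-a'=O(n^{-c})$. "With high probability" (w.h.p.) means with probability tending to one. Finally, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and
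$$\Psi(\kappa)=\int(\kappa-z)_+^2\varphi(z)\,dz .$$

### 2.2 Problem Formulation and Related Works

For $w=(u,v)\in\mathbb R^{m+n}$, put $G(w)_{ij}=u_i+v_j$. As in the theoretical part of Ye and Han (2018), the intercept is zero. For a fixed $C>0$, the MDSMM minimizes
$$J(w,Z)=\tfrac12\|w\|^2\|Z\|^2+C\sum_{k=1}^N\big[1-y_k\langle G(w)Z,X_k\rangle\big]_+ .\tag{1}$$
The map $(w,Z)\mapsto(rw,Z/r)$, $r\ne0$, preserves $J$. Points related in this way are *equivalent*.

If $\sum y_kX_k\neq0$, no point $(0,Z)$ is a local minimizer. Indeed, $J(0,\cdot)$ is constant, and the derivative in $w$ is nonzero for a dense set of $Z$. We may therefore take $\|w\|=1$.

For weights $\sigma\in\mathbb R_+^d$, define
$$q(\sigma)=\max_{\alpha\in[0,C]^N}\big\{2\,\mathbf 1^{\top}\alpha-\|\sqrt\sigma A\|^2\big\},\qquad A=\mathbf X^\top\alpha .\tag{2}$$
The *hard-margin* value $q_\infty(\sigma)$ is obtained by taking $C=\infty$. Write $G=G(w)$. SVM duality gives
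$$J(w):=\min_ZJ(w,Z)=\tfrac12q(G^2).$$
The minimizer $Z=GA$ is unique and continuous in $w$. Hence the local minimizers of (1) correspond to those of $J(w)$ on the unit sphere.

The classifier is $W=GZ$, and the margins are the coordinates of $\mathbf XW$. We have $\alpha_k=0$ where the margin exceeds 1, and $\alpha_k=C$ where it is below 1.

Any spurious minimizer is caused by signs. The following is an instance of the variational construction of Micchelli and Pontil (2005).

**Proposition 1.** *For all data, $J(|w|)\le J(w)$, and $p\mapsto J(\sqrt p)$ is convex on the probability simplex in $\mathbb R^{m+n}$.*

*Proof.* By (2), $q$ is convex and nonincreasing. Moreover $|G(w)|\le G(|w|)$, and $(\sqrt{p_i}+\sqrt{p_{m+j}})^2$ is concave in $p$. ∎

### 2.3 Optimality Conditions

Define $Q_A$ by $\xi^\top Q_A\xi=\|G(\xi)A\|^2$. It is the signless Laplacian of the complete bipartite graph with edge weights $A^2$. For the all-ones matrix, $Q_{\mathbf 1}$ has the simple eigenvalue $m+n$, and its other eigenvalues are at most $n$. Its top eigenvector is
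$$w_\star=\big((1-\mu)\mathbf 1_m,\ \mu\mathbf 1_n\big),\qquad G(w_\star)=\mathbf 1,\qquad\|w_\star\|^2=\frac d{m+n}.$$

Let $S$ be the set of samples with margin exactly 1. Let $P$ be the orthogonal projection onto the span of $GX_k$, $k\in S$.

**Lemma 1.** *Suppose that all square submatrices of $[\mathbf X,\mathbf 1]$ are nonsingular. Let $\|w\|=1$ and $\ell=w^\top Q_Aw=\|Z\|^2$.*

*(a) If $\ell=\lambda_{\max}(Q_A)$, then $w$ is a global minimizer.*

*(b) If $w$ is a local minimizer, then $Q_Aw=\ell w$, and for every $\xi\perp w$ the matrix $U=G(\xi)A$ satisfies*
$$\|U\|^2-4\|PU\|^2\le\ell\|\xi\|^2.\tag{3}$$

*Proof.* By (2), $2J(w')\ge2\,\mathbf 1^\top\alpha-\lambda_{\max}(Q_A)$ for every unit vector $w'$. This proves (a).

For (b), the equation $\mathbf X_SW=\mathbf 1$ forces $|S|\le|\operatorname{supp}G|$. Thus the matrices $GX_k$, $k\in S$, are independent, and $\alpha$ is unique. Near $w$, the margins outside $S$ stay different from 1, so those coordinates of $\alpha$ stay fixed.

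Fix these coordinates in (2), and let the others range over $\mathbb R^S$. This gives a smooth upper bound for $q$ near $w$, with equality at $w$. Evaluate it at $(w+\epsilon\xi)/\|w+\epsilon\xi\|$. An increment $\beta=O(\epsilon)$ of $\alpha_S$ contributes
$$-4\epsilon\langle U,G\,\mathbf X_S^\top\beta\rangle-\|G\,\mathbf X_S^\top\beta\|^2+O(\epsilon^3).$$
Maximizing over $\beta$, the upper bound equals
$$2J(w)-2\epsilon\,\xi^\top Q_Aw+\epsilon^2\big(\ell\|\xi\|^2-\|U\|^2+4\|PU\|^2\big)+O(\epsilon^3).$$
It has a local minimum at $\epsilon=0$, which gives both claims. ∎

These conditions are unchanged when $w$ and $A$ are rescaled, provided $\ell$ is read as the Rayleigh quotient.

## 3 Local Minimizers

Assume from now on that the entries of the $X_k$ are independent standard Gaussians, and that the labels are independent of them. Then $\mathbf X$ is a standard Gaussian matrix. Let $n\to\infty$, with $\mu$ and $\gamma$ converging to limits in $(0,\frac12]$ and $(0,1)$ respectively. Define
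$$\gamma\Psi(\kappa_0)=1,\qquad s_0=\gamma\Phi(\kappa_0).$$
These are Gardner's equations (Gardner 1988; Shcherbina and Tirozzi 2003). The ordinary hard-margin SVM has $(s_0+o(1))d$ support vectors.

**Theorem 1.** *Fix $C>0$.*

*(i) If $\lim(s_0-\mu/4)<0$, then w.h.p. every local minimizer of (1) is global.*

*(ii) If $\lim(s_0-\mu/4)>0$, then w.h.p. (1) has at least $(1-o(1))2^{m-1}$ inequivalent local minimizers, each of value $(1+m/n+o(1))\min J$.*

**Remark 1.** We have $1/s_0=1+\kappa_0^2+\kappa_0\varphi(\kappa_0)/\Phi(\kappa_0)$. This increases with $\kappa_0$, so $s_0$ increases with $\gamma$. For square matrices the critical values are $\kappa_0=2.639\ldots$ and $\gamma=0.1255\ldots$ For every shape, the critical sample size is within half a percent of $m^2n/(4(m+n))$.

### 3.1 Preliminary Estimates

**Lemma 2.** *Fix $\epsilon>0$ and $r>\lim\sqrt\gamma$. There are $c_\epsilon,\eta>0$ such that, w.h.p., $\|\mathbf X\|_{\rm op}\le3\sqrt d$ and the following hold for all index sets.*

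*(a) If $|E|\ge|S|+\epsilon d$, then $\mathbf X_{S,E}\mathbf X_{S,E}^\top\succeq c_\epsilon d\,I$.*

*(b) If $|S|\ge|E|+\epsilon d$, then $\operatorname{dist}(\mathbf 1,\operatorname{range}\mathbf X_{S,E})^2\ge c_\epsilon d$.*

*(c) If $|B|\le3\eta d$, then $\|A_B\|\le r\|A\|$ for every $A$ in the row space of $\mathbf X$.*

*Proof.* The norm bound is standard. For (a), a $\delta/3$-net of the sphere in $\mathbb R^S$ has at most $(9/\delta)^{|S|}$ points. Each is mapped to a vector of norm at most $2\delta\sqrt d$ with probability at most $M^d\delta^{|E|}$.

For (b), the squared distance divided by $|S|$ has law $\mathrm{Beta}(\frac{|S|-|E|}2,\frac{|E|}2)$. It is at most $\delta^2$ with probability at most $M^d\delta^{|S|-|E|}$. In both cases, a small $\delta$ permits a union bound over all $S$ and $E$.

For (c), the projection of a fixed unit vector onto the row space has norm near $\sqrt\gamma$, with exponential tails in $d$. The $3\eta d$-sparse unit vectors have nets of size $e^{O(\eta\log(1/\eta))d}$, as in Baraniuk et al. (2008). ∎

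The next proposition describes the dual solution simultaneously for all weights with a moderate objective value.

**Proposition 2.** *Fix $K$. W.h.p. the following holds for every unit $w$ with $J(w)\le Kn$. We have $\|\alpha\|\asymp1$ and $\|\alpha\|_\infty=o(1)$, so $\alpha$ also solves the hard-margin problem. There are $t\asymp n$ and $\kappa\asymp1$ such that, with*
$$x=\sqrt t\,G(w),\qquad b=\frac1{1+x^2},\qquad f=1-b,\qquad\hat A=\frac A{\|\alpha\|},$$
*we have:*

*(a) $\bar f\le s_0+o(1)$, and*
$$\bar f\approx\gamma\Phi(\kappa),\qquad\bar f^2\approx\gamma\Psi(\kappa)\operatorname{av}(f^2),\qquad\|\alpha\|^2\approx\frac{t^2\gamma\Psi(\kappa)}{d\kappa^2\bar f^2};$$

*(b) $\operatorname{av}(\hat A^2\phi(x))\approx\operatorname{av}(b^2\phi(x))$ for $\phi(x)=1,x,x^2,x^3,x^4,|x|$;*

*(c) the component $U$ of $\hat A$ orthogonal to $Z$ satisfies*
$$\|(I-P)U\|^2\ge2\bar b\|U\|^2-\bar b^2\big(\|U\|^2+\|xU\|^2\big)-O(n^{-c}d).$$

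*Proof.* See Appendix A. ∎

Put $b_0=1-s_0$ and $g_0=\sqrt{s_0/b_0}$. Let $\alpha^0,A^0$ be the hard-margin solution for the constant weights $\sigma=g_0^2$. Set $a_0=\|\alpha^0\|$ and $h^0=A^0/(b_0a_0)$.

Proposition 2, applied to $w_\star$ and rescaled, gives $a_0\asymp1/n$ and $\operatorname{av}((h^0)^2)\approx1$. By rotation invariance, $h^0$ has a uniformly distributed direction. Standard Gaussian estimates then show that w.h.p. every line of $h^0$ has mean square $\approx1$, and
$$\|h^0\|_\infty\le\log n,\qquad\|Q_{h^0}-Q_{\mathbf 1}\|_{\rm op}=o(n).\tag{4}$$

**Proposition 3.** *Fix $c_1>0$. W.h.p. the following holds for every $w\in\mathbb R^{m+n}$ with $\operatorname{av}((|G|-g_0)^2)\le n^{-c_1}$. The hard-margin solution for $G^2$ satisfies $\|\alpha-\alpha^0\|=O(n^{-c}a_0)$. For every line $\mathcal L$ there is $t_{\mathcal L}\ge0$ with*
$$\big\|\big((1+t_{\mathcal L}G^2)A/a_0-h^0\big)_{\mathcal L}\big\|=o(\sqrt n).$$
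*If $\|G\|_\infty$ is bounded by a fixed constant, one may take $t_{\mathcal L}=1$.*

*Proof.* See Appendix B. ∎

### 3.2 Local Minimizers with Large Objective Values

**Lemma 3.** *If $\lim\gamma<1/4$, there is $K$ such that w.h.p. every local minimizer has $J(w)\le Kn$.*

*Proof.* Choose $\eta$ so small that Lemma 2(c) holds with $r=\frac12-3\eta$. Then choose $\epsilon$ small, $L$ large and $K$ large, in this order. Suppose that a unit local minimizer has $J=J(w)>Kn$.

Duality gives $\ell\le2J$ and $\|\alpha\|_1=J+\ell/2$. Hence $\|A\|\ge c\sqrt d\|\alpha\|\ge cJ$. Define
$$\theta=L/\sqrt J,\qquad E'=\{e:|G_e|>\theta\},\qquad E=\{e:|G_e|>L\theta\}.$$
Then $\|A_{E'}\|\le\sqrt\ell/\theta\le\eta\|A\|$.

*Step 1: $|S|\le|E|+2\epsilon d$.* Call row $i$ heavy if at least $\epsilon n$ of its entries lie outside $E$. Let $T$ consist of the entries outside $E$ in heavy rows, so that $|T^c|\le|E|+\epsilon d$.

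Let $\mathcal D$ be the union of the intervals $[u_i-L\theta,u_i+L\theta]$ over heavy rows. Each interval contains at least $\epsilon n$ of the points $-v_j$. A minimal subcover covers each point at most twice, so $|\mathcal D|\le4L\theta/\epsilon$.

Put $\psi(z)=|\mathcal D\cap(-\infty,z]|$, and let $\xi$ have coordinates $\psi(u_i)$ and $-\psi(-v_j)$. Then $G\,G(\xi)\ge0$ everywhere, and $G(\xi)=G$ on $T$. Therefore
$$\|W_T\|^2\le(L\theta)^2\,\xi^\top Q_Aw\le(L\theta)^2\ell\|\xi\|\le ML^6/(\epsilon\sqrt K).$$
Since $\mathbf X_SW=\mathbf 1$, the vector $\mathbf 1$ is within $3\sqrt d\|W_T\|$ of the range of $\mathbf X_{S,T^c}$. Lemma 2(b) gives $|S|\le|T^c|+\epsilon d$.

*Step 2: $P$ is small on most rows.* Let $E_1$ consist of the $|S|+\lceil\eta d\rceil$ entries with largest $|G_e|$. By Step 1, $|E_1\setminus E|\le2\eta d$. Define
$$R=\big(L^2\mathbf X_{S,E}\mathbf X_{S,E}^\top+\mathbf X_{S,E_1\setminus E}\mathbf X_{S,E_1\setminus E}^\top\big)^{-1}.$$
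Lemma 2(a) gives $\|R\|_{\rm op}\le1/(c_\eta d)$. Apply it again after deleting at most $4\epsilon d$ elements of $S$. By interlacing, all but $4\epsilon d$ eigenvalues of $R$ are at most $1/(L^2c_\epsilon d)$. Thus $\operatorname{tr}R\le5\epsilon/c_\eta$.

Let $Y_i$ consist of the columns of $\mathbf X_S$ indexed by the entries of row $i$ outside $E\cup E_1$. Put $\rho_i=\|R^{1/2}Y_i\|_{\rm op}$. For a fixed triple $(S,E,E_1)$, the $Y_i$ are independent of $R$. Conditionally on $R$, we have $\mathbb E\rho_i^2\le M(\operatorname{tr}R+n\|R\|_{\rm op})$, and $(\sum\rho_i^2)^{1/2}$ is $\|R\|_{\rm op}^{1/2}$-Lipschitz. Gaussian concentration gives
$$\textstyle\sum_i\rho_i^2\le M(m\operatorname{tr}R+d\|R\|_{\rm op})$$
with probability at least $1-e^{-3d}$. This holds for all of the at most $8^d$ triples simultaneously. For our triple the bound is at most $\eta^3m$, so at most $\eta m$ rows have $\rho_i>\eta$.

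Put $\theta_1=\min(\theta,\min_{E_1}|G_e|)$. Then $\|G\,\mathbf X_S^\top\beta\|^2\ge\theta_1^2\beta^\top R^{-1}\beta$ for all $\beta$, while $|G|\le\theta_1$ outside $E'\cup E_1$. If $U$ is supported in row $i$ outside $E'\cup E_1$, it follows that
$$|\langle U,G\,\mathbf X_S^\top\beta\rangle|\le\rho_i\|U\|\,\|G\,\mathbf X_S^\top\beta\|,$$
that is, $\|PU\|\le\rho_i\|U\|$.

*Step 3.* Let $B$ be the union of $E_1\setminus E$ and the rows with $\rho_i>\eta$. Then $|B|\le3\eta d$. Let $A_i$ be $A$ restricted to row $i$. We obtain
$$\Big(\sum_i\|PA_i\|^2\Big)^{1/2}\le\|A_B\|+\|A_{E'}\|+\eta\|A\|\le(\tfrac12-\eta)\|A\|.$$
Apply (3) to the component of the $i$th coordinate vector orthogonal to $w$. The corresponding $U$ is within $\sqrt\ell$ of $A_i$, so $\|A_i\|\le2\|PA_i\|+4\sqrt\ell$. Taking the Euclidean norm over $i$ gives $2\eta\|A\|\le4\sqrt{2nJ}$. For large $K$, this contradicts $\|A\|\ge cJ$. ∎

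### 3.3 Local Minimizers below the Threshold

*Proof of Theorem 1(i).* Here $\gamma<2s_0<1/4$, so Lemma 3 and Proposition 2 apply to every local minimizer. In particular, $\mu-4\bar f\ge c$ and $\bar b\ge7/8$.

*Step 1: $w$ is nearly parallel to $w_\star$.* Rescale $w$ so that $G(w)=x$, and replace $A$ by $\hat A$. Put
$$p=\frac{\|w_\star\|^2}{\|w\|^2}\asymp1,\qquad\omega=\frac{\langle w_\star,w\rangle}{\|w\|^2},\qquad\theta=\frac{\omega^2}p,\qquad L=\frac{\ell\|w_\star\|^2}d.$$
Thus $\theta$ is the squared cosine of the angle between $w$ and $w_\star$, and $\omega\bar x=\theta$. Pair the equation $Q_{\hat A}w=\ell w$ with $w$ and with $w_\star$. Proposition 2(b) gives
$$p\operatorname{av}(bf)\approx L,\qquad\operatorname{av}(b^2x)\approx L\bar x.\tag{5}$$

Take $\xi=w_\star-\omega w$ in (3). Then $U=\hat A(1-\omega x)$ is the component of $\hat A$ orthogonal to $Z$, and $\ell\|\xi\|^2=dL(1-\theta)$. By Proposition 2(b,c),
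$$\mathcal H:=(8\bar b-3)\operatorname{av}\big(b^2(1-\omega x)^2\big)-4\bar b^2\operatorname{av}\big(b(1-\omega x)^2\big)-L(1-\theta)\le O(n^{-c}).\tag{6}$$

We now bound $\mathcal H$ from below. Put $\delta=b-\bar b$. We use $2\bar bb=b^2+\bar b^2-\delta^2$ and $\bar b\bar f=\operatorname{av}(bf)+\operatorname{av}(\delta^2)$. With (5), these give
$$\operatorname{av}\big(b^2(1-\omega x)^2\big)\approx\bar b^2+\operatorname{av}(\delta^2)-\theta L,$$
$$\bar b\operatorname{av}\big(b(1-\omega x)^2\big)\approx\bar b^2(1-\theta)+\operatorname{av}\big(\delta^2(\omega x+\omega^2)\big).$$
Writing $\Delta=\bar b^2-L$, we obtain
$$\mathcal H\approx-4\bar f\bar b^2(1-\theta)+\big(1+(8\bar b-4)\theta\big)\Delta+\operatorname{av}\big(\delta^2(8\bar b-3-4\bar b\omega x-4\bar b\omega^2)\big).\tag{7}$$

The spectrum of $Q_{\mathbf 1}$ gives $p\operatorname{av}(x^2)\le1-\mu(1-\theta)$. Expanding $\delta^2/b$ gives the identity
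$$\bar b^2\operatorname{av}(x^2)=\operatorname{av}(bf)+\operatorname{av}\big(\delta^2(2+x^2)\big).$$
Together with (5), these imply
$$\Delta\ge\bar b^2\mu(1-\theta)+p\operatorname{av}\big(\delta^2(2+x^2)\big)-O(n^{-c}).$$
The coefficient of $\Delta$ in (7) is at least $\max(1,4\theta)$, and $\theta p=\omega^2$. Consequently
$$\mathcal H\ge\bar b^2(\mu-4\bar f)(1-\theta)+\operatorname{av}\Big(\delta^2\big[(2\omega x-\bar b)^2+4\omega^2(2-\bar b)+8\bar b-3-\bar b^2\big]\Big)-O(n^{-c}).$$
The square bracket is positive. Comparing with (6) gives $\theta\approx1$.

*Step 2: $w$ is a top eigenvector.* Rescale $w$ again, so that its component along $w_\star$ is $g_0w_\star$. Then $\operatorname{av}((G-g_0)^2)\approx0$. Let $A$ now be the hard-margin solution at this scale.

By Proposition 3, every line of $(|A|/a_0-|h^0|)_+$ has norm $o(\sqrt n)$. Hence, for every $\xi$,
$$\|G(\xi)A\|/a_0\le\|G(\xi)h^0\|+o(\sqrt n)\|\xi\|.$$
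By (4), the second largest eigenvalue of $Q_A$ is at most $(1+o(1))na_0^2$.

On the other hand, $\|GA\|^2=\mathbf 1^\top\alpha=(1+o(1))\mathbf 1^\top\alpha^0$, and $\mathbf 1^\top\alpha^0=g_0^2\|A^0\|^2$. The eigenvalue belonging to $w$ is therefore
$$\ell=(1+o(1))(m+n)b_0^2a_0^2 .$$
Since $b_0^2>1-2s_0>1-\mu/2$, we have $(m+n)b_0^2>n+m/2$. Thus $\ell$ is the largest eigenvalue, and Lemma 1(a) applies. ∎

### 3.4 Local Minimizers above the Threshold

*Proof of Theorem 1(ii).* By (4) and Hoeffding's inequality, a fraction $1-o(1)$ of the vectors $\varepsilon\in\{\pm1\}^m$ satisfy
$$\Big|\sum_i\varepsilon_i\Big|\le n^{2/3},\qquad\max_j\Big|\sum_i\varepsilon_i(h^0_{ij})^2\Big|\le n^{2/3}.\tag{8}$$
Fix such an $\varepsilon$ and a small constant $\delta>0$. Put $w^\varepsilon=(g_0\varepsilon,0)$ and $\ell_0=nb_0^2a_0^2$. Let $w=w^\varepsilon+\xi$ minimize
$$F(w)=q_\infty(G(w)^2)+\ell_0\|w\|^2$$
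over the box $\|\xi\|_\infty\le\delta$.

On this box, $|G|$ is bounded above and below by positive constants. Thus $F$ is differentiable, with $\nabla F=2(\ell_0w-Q_Aw)$. Also $J(w/\|w\|)=O(n)$, so Proposition 2 applies throughout the box. At the present scale it holds with $t\asymp1$.

*Step 1: $\|\xi\|^2/m\approx0$.* Put $\eta=|G|-g_0$, so that $\eta_{ij}=\varepsilon_iG(\xi)_{ij}$. Let $D=\operatorname{av}(\eta^2)$, and note that $D\le\|\xi\|^2/(m(1-\mu))$.

The variance of $f$ is $O(D)$. Proposition 2(a) therefore gives, successively and up to errors $O(D+n^{-c})$,
$$\kappa=\kappa_0,\qquad\bar f=s_0,\qquad\sqrt t=1-\bar\eta/g_0,\qquad\|\alpha\|/a_0=t.$$
Let $k(z)=z/(1+z^2)^2$. Then $k(g_0)=b_0^2g_0$ and $k'(g_0)=b_0^2(1-4s_0)$.

Since $G\,G(\xi)=|G|\eta$ is a linear combination of $x^2$ and $|x|$, Proposition 2(b) and Taylor's formula give
$$\begin{aligned}\frac{\xi^\top Q_Aw}{d\,a_0^2}&=t^{3/2}\operatorname{av}\big(\eta\,k(\sqrt t|G|)\big)+O(\delta D+n^{-c})\\&=b_0^2\big[g_0\bar\eta-3\bar\eta^2+(1-4s_0)(D-\bar\eta^2)\big]+O(\delta D+n^{-c}).\end{aligned}$$
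By (8),
$$\frac{\ell_0\langle w,\xi\rangle}{d\,a_0^2}\approx b_0^2\big(g_0\bar\eta+\|\xi\|^2/m\big).$$
Optimality on the box implies $\langle\nabla F(w),\xi\rangle\le0$. Hence
$$\frac{\|\xi\|^2}m\le\frac{(1-4s_0)_++O(\delta)}{1-\mu}\cdot\frac{\|\xi\|^2}m+O(n^{-c}).$$
Because $4s_0>\mu$, the coefficient on the right is below 1 for small $\delta$. The claim follows.

*Step 2: $w$ is interior.* Proposition 3 now applies with $t_{\mathcal L}=1$. Each coordinate of $Q_Aw/a_0^2$ is thus within $o(n)$ of the sum of $(h^0)^2k(G)$ over the corresponding line. Step 1, (4) and (8) give, uniformly in $i$ and $j$,
$$\frac1{2na_0^2}\frac{\partial F}{\partial u_i}=b_0^2u_i-k(u_i)+o(1),$$
$$\frac1{2na_0^2}\frac{\partial F}{\partial v_j}=b_0^2v_j-\frac m{2n}\big(k(g_0+v_j)-k(g_0-v_j)\big)+o(1).$$
The first main term has the sign of $u_i(|u_i|-g_0)$. The second equals $b_0^2\big(1-\frac mn(1-4s_0)\big)v_j+O(v_j^3)$, so it has the sign of $v_j$. If $w$ lay on a face of the box, moving inward would decrease $F$. Hence $w$ is an unconstrained local minimizer of $F$.

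*Step 3.* For a unit vector $w'$,
$$\min_{r>0}F(rw')=2\sqrt{\ell_0\,q_\infty(G(w')^2)},$$
and the optimal $r$ is continuous in $w'$. By Proposition 2, $q=q_\infty$ near $w/\|w\|$. So $w/\|w\|$ is a local minimizer of $J$. By Proposition 3, its value is
$$\tfrac12\|w\|^2\,\mathbf 1^\top\alpha=(1+o(1))\,\tfrac12mg_0^2\,\mathbf 1^\top\alpha^0.$$

The value at $w_\star/\|w_\star\|$ is $(1-\mu)\frac12mg_0^2\,\mathbf 1^\top\alpha^0$. By (4) and the inequality in the proof of Lemma 1(a), this is $(1+o(1))\min J$. The ratio is therefore $1/(1-\mu)+o(1)=1+m/n+o(1)$.

Finally, the boxes belonging to $\varepsilon$ and $\varepsilon'\neq\pm\varepsilon$ contain no proportional vectors. This gives the count. ∎

## 4 Concluding Remarks

For Gaussian data, the nonconvexity of the MDSMM is harmless until the number of support vectors reaches $m^2n/(4(m+n))$. Beyond that point, almost every sign pattern of the rows supports a spurious minimizer. Since (1) is strongly convex in each block at these points, they are all fixed points of alternating minimization. Proposition 1 supplies a remedy for arbitrary data: the constraint $w\ge0$ preserves the optimal value and makes every local minimizer of the reduced objective $J(w)$ global.

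Theorem 1 does not cover the critical window, $N\ge mn$, informative labels or an intercept. It also concerns objective values rather than prediction. The spurious minimizers constructed here have classifiers close to the ordinary SVM, and we make no claim about which minimizer a given initialization reaches.

## Appendix

A failure probability is *negligible* if it is at most $\exp(-n^{1+c})$. Such bounds survive a union over $e^{O(n\log n)}$ events.

### A Proof of Proposition 2

Fix weights with $n^{-O(1)}\le\sigma_e\le n^{O(1)}$. Let $\alpha,A$ be the hard-margin solution, and set
$$W=\sigma A,\quad S=\operatorname{supp}\alpha,\quad s=|S|,\quad a=\|\alpha\|,\quad\tau=\|W\|,\quad q=\langle A,W\rangle,\quad\rho=\frac q{\mathbf 1^\top\alpha}.$$
The margins equal $\rho$ on $S$ and are at least $\rho$ elsewhere. In the usual normalization, $\rho=1$. Define $t,\chi>0$ and two vectors by
$$\chi t=s,\qquad\chi a^2=q+t\tau^2,\qquad h=\frac{A+tW}a,\qquad g=\frac{\mathbf XW-\chi\alpha}\tau.\tag{9}$$
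These are analogues of debiased estimators (cf. Celentano et al. 2023). They do not change when $\alpha$ is rescaled.

Let $\Pi$ project onto $W^\perp$. Consider a standard Gaussian matrix conditioned *only* on the linear equations prescribing $\mathbf X^\top\alpha$ and $\mathbf XW$. Under this *linearly conditioned law*, there is a standard Gaussian matrix $\Gamma$ such that
$$\mathbf X^\top\beta=\langle\beta,g\rangle W/\tau+\Pi\,\Gamma^\top\beta\qquad\text{for all }\beta\perp\alpha.\tag{10}$$
Let $\mathcal E$ be the high-probability event that all singular values of $\mathbf X$ lie in $[c\sqrt d,3\sqrt d]$.

**Lemma 4.** *(a) If the unit neighbourhood of $\mathcal B\subset\mathbb R^{d+N}$ has standard Gaussian measure at most $p$, then $\Pr(\mathcal E,\ (h,g)\in\mathcal B)\le n^{O(1)}p$.*

*(b) Suppose that an event $\mathcal F$, defined in terms of $(\alpha,A,\mathbf XW)$ and $\mathbf X$, has probability at most $p$ under every linearly conditioned law. Then $\Pr(\mathcal E\cap\mathcal F)\le n^{O(1)}\sqrt p$.*

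*Proof.* Normalize $\mathbf 1^\top\alpha=1$. On $\mathcal E$, the parameters $a,t,\chi,\tau,\rho$, their reciprocals, and $\|h\|,\|g\|$ are all $n^{O(1)}$. We integrate only over this region.

For fixed $S$, the pair $(\alpha,A)$ is a zero of the Gaussian field
$$\big(\mathbf X_S^\top\alpha-A,\ \Pi_{\mathbf 1^\perp}\mathbf X_S(\sigma A)\big),$$
where $\alpha$ ranges over the open simplex in $\mathbb R^S$ and $A\ne0$. The field has nondegenerate marginals and, almost surely, nondegenerate zeros. We use the weighted Kac–Rice formula (Azaïs and Wschebor 2009, Chap. 6). It expresses the expected number of zeros satisfying a condition as
$$\int(\text{density of the field at }0)\;\mathbb E\big[\Delta\,\mathbb 1_{\rm condition}\mid\text{field}=0\big],$$
where $\Delta$ is the absolute Jacobian.

*The density.* We have $\mathbf X_S^\top\alpha\sim N(0,a^2I)$. Given that this vector equals $A$, the vector $\mathbf X_SW$ has mean $q\alpha/a^2$ and covariance $\tau^2\Pi_{\alpha^\perp}$. The projection from $\alpha^\perp$ to $\mathbf 1^\perp$ has Jacobian $1/(a\sqrt s)\ge s^{-1/2}$. The density is therefore at most
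$$n^{O(1)}(2\pi a^2)^{-d/2}(2\pi\tau^2)^{-s/2}\exp\Big(-\frac{\|A\|^2}{2a^2}-\frac{s\rho^2-q^2/a^2}{2\tau^2}\Big).$$
By (9), the exponent is exactly $s-\frac12(\|h\|^2+\|g_S\|^2)$. The margins outside $S$ are independent $N(0,\tau^2)$ variables, and we integrate over their slacks as well.

*The Jacobian.* The quantity $\Delta$ is the Gram determinant of the vectors $\sqrt\sigma\,\mathbf X_S^\top\beta_i$, for an orthonormal basis $(\beta_i)$ of $\mathbf 1^\perp$. Choose $s-2$ basis vectors orthogonal also to $\alpha$. By (10), they give independent vectors $\sqrt\sigma\,\Pi\Gamma^\top\beta_i$. Let $\Delta'$ be their Gram determinant, with $\Delta'=1$ if $s\le2$. On $\mathcal E$, we have $\Delta\le n^{O(1)}\Delta'$.

The determinant of an $r\times r$ standard Gaussian matrix has fourth moment $r!(r+2)!/2$. Let $e_r$ be the elementary symmetric polynomial. For $s>2$, Cauchy–Binet, eigenvalue interlacing and Minkowski's inequality give $\|\Delta'\|_{L^2}\le s!\,e_{s-2}(\sigma)$. In all cases, therefore,
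$$\|\Delta'\|_{L^2}\le n^{O(1)}s!\,t^{-s}\prod_e(1+t\sigma_e).$$

Now $s!\,e^st^{-s}\le e\sqrt s\,\chi^s$. The integrand is thus at most $n^{O(1)}$ times
$$\prod_e\frac{1+t\sigma_e}a\varphi(h_e)\ \prod_{k\in S}\frac\chi\tau\varphi(g_k)\ \prod_{k\notin S}\frac1\tau\varphi(g_k).\tag{11}$$
In case (b), Cauchy–Schwarz supplies the additional factor $\sqrt p$.

*Integration.* Divide the range of $(a,t,\chi,\tau,\rho)$ into $n^{O(1)}$ sufficiently small cells, and freeze the parameters in each cell. Also thicken the simplex by $n^{-O(1)}$ in the direction $\mathbf 1$, at the cost of a polynomial factor. These operations change (11) by a bounded factor and $(h,g)$ by at most 1.

With frozen parameters, (11) is the pullback of standard Gaussian measure under the map from $(S,A,\alpha_S,\text{slacks})$ to $(h,g)$. This map is injective, because $S=\{k:g_k<\rho/\tau\}$. Integrating and summing over $S$ and over the cells proves both claims. ∎

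*Proof of Proposition 2.* Choose a net of the unit sphere with a sufficiently small polynomial mesh and $e^{O(n\log n)}$ points. We may require that it contains $w_\star/\|w_\star\|$ and that $|G(w)_e|\ge n^{-O(1)}$ at each of its points. In Steps 1 and 2, $w$ is a net point and $\sigma=G(w)^2$.

*Step 1: parts (a) and (b).* For a standard Gaussian pair $(h,g)$, Bernstein's inequality and a polynomial grid in the parameters give the following, outside a negligible probability:

- $\operatorname{av}(b^2\phi(x)(h^2-1))\approx0$ for the listed $\phi$, uniformly over polynomial ranges of $t$;
- $\|g\|_\infty=O(n^{0.8})$;
- the empirical means of $\mathbb 1_{g<\kappa}$, $g^2\mathbb 1_{g<\kappa}$, $(\kappa-g)_+$ and $(\kappa-g)_+^2$ are within $O(n^{-c})$ of their expectations, uniformly for bounded $\kappa$.

These statements are stable under perturbations of norm 1. By Lemma 4(a), they hold for (9) at all net points.

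Return to $\rho=1$ and put $\kappa=1/\tau$. Then $A=abh$, $tW=afh$ and $\chi\alpha=\tau(\kappa-g)_+$. The first identity gives (b). Substituting all three in (9) gives
$$s=\sum fh^2,\qquad s^2=\sum f^2h^2\sum(\kappa-g_k)_+^2,\qquad a=\frac t{\kappa s}\|(\kappa-g)_+\|,$$
$$q=\frac t{\kappa s}\sum(\kappa-g_k)_+=\frac{a^2}t\sum bfh^2.\tag{12}$$
By Cauchy–Schwarz, $\sum(\kappa-g_k)_+^2\le\|h\|^2\le2d$, so $\kappa=O(1)$. Hence
$$s/d\approx\bar f\approx\gamma\Phi(\kappa),\qquad\bar f^2\approx\gamma\Psi(\kappa)\operatorname{av}(f^2).$$
As $\operatorname{av}(f^2)\ge\bar f^2$, we get $\kappa\le\kappa_0+o(1)$ and $\bar f\le s_0+o(1)$.

We also have $\|\alpha\|_\infty\le Mn^{-1.2}\|\alpha\|_1$. If $\|\alpha\|_\infty>C$, then $C\alpha/\|\alpha\|_\infty$ is feasible in (2) and has value at least $cn^{1.2}$. So whenever $J(w)\le Kn+1$, the soft- and hard-margin solutions agree. We restrict attention to these net points. At them, $q=O(n)$ and $\|\alpha\|_\infty=O(n^{-0.2})$.

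Since $c\le\bar f\le t\bar\sigma\le t(m+n)/d$, we have $t\ge cn$. Now (12) gives
$$t\asymp n,\qquad\kappa\asymp1,\qquad a\asymp1,\qquad\operatorname{av}(bf)\ge c.\tag{13}$$
This completes (a).

*Step 2: part (c).* Let $S_+$ be the set of samples with margin at most $1+1/n$, and let $P_+$ be the corresponding projection. We prove (c) for $P_+$. Because $\int_{-\infty}^\kappa z^2\varphi(z)\,dz\le\Phi(\kappa)$, Step 1 gives
$$|S_+|/d\approx\bar f,\qquad\|g_{S_+}\|^2/d\le\bar f+O(n^{-c}).$$
By (b) and (13), $\|U\|+\|xU\|=O(\sqrt d)$ and $\|xZ\|=O(\|Z\|)$. All these facts depend only on $(\alpha,A,\mathbf XW)$. By Lemma 4(b), we may fix that triple and work under (10).

The range of $P_+$ is spanned by $Z$ and the vectors $x\,\mathbf X^\top\beta$ with $\beta\in\mathbb R^{S_+}\cap\alpha^\perp$. Writing $V=x\zeta$, we have
$$\|(I-P_+)U\|^2=\min_\beta\max_{\zeta\perp Z}\Big\{2\langle U,\zeta\rangle-\|\zeta\|^2-2\langle\beta,g\rangle\langle W,V\rangle/\tau-2\beta^\top\Gamma\Pi V\Big\}.$$

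We use Gordon's inequality (Gordon 1988; Thrampoulidis et al. 2015). For a min–max over compact sets, replace $-\beta^\top\Gamma\Pi V$ by $\|\beta\|\langle h',\Pi V\rangle+\|\Pi V\|\langle g',\beta\rangle$, where $h',g'$ are independent standard Gaussian vectors. The probability that the original value is below a given level is at most twice the probability that the new value is at most that level. We apply this on balls and let their radii grow.

The new value is at least $2\langle U,\zeta\rangle-\|\zeta\|^2$ for any $\zeta\perp Z$ such that
$$\langle h',\Pi V\rangle\ge\big\|\big(\|\Pi V\|g'-\langle W,V\rangle g/\tau\big)_{S_+}\big\|.\tag{14}$$
Outside a negligible probability, the square of the right side is at most $(\bar f+O(n^{-c}))d\|V\|^2$.

Take $\zeta=\bar bU+\lambda\zeta'$, where $\zeta'$ is the component of $bxh'$ orthogonal to $Z$. Choose $\lambda>0$ by
$$\lambda^2\operatorname{av}(bf)=\bar b^2\|xU\|^2/d+n^{-c_2},$$
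with $c_2>0$ small. By (13), $\lambda=O(1)$. Bernstein's inequality gives the following, outside a negligible probability and with errors $o(n^{-c_2})$:
$$\frac{\langle h',\Pi V\rangle}d=\lambda\bar f,\qquad\frac{\|V\|^2}d=\frac{\bar b^2\|xU\|^2}d+\lambda^2\operatorname{av}(f^2)=\lambda^2\bar f-n^{-c_2}.$$
Thus (14) holds. Similarly,
$$\langle U,\zeta\rangle/d\approx\bar b\|U\|^2/d,\qquad\|\zeta\|^2/d\approx\bar b^2\big(\|U\|^2+\|xU\|^2\big)/d.$$
This proves (c) for $P_+$.

*Step 3: arbitrary $w$.* Let $J(w)\le Kn$, and let $w'$ be a nearest net point. Strong convexity in $Z$ gives $\|Z-Z'\|\le n^{O(1)}\|w-w'\|^{1/2}$. With a fine enough mesh, the objective values and the margins differ by any prescribed negative power of $n$. Hence every sample with margin at most 1 at $w$ belongs to $S_+(w')$.

At $w'$, (13) gives $\sum f(2-f)\ge|S_+|+cd$. So at least $|S_+|+cd/2$ entries have $f_e\ge c/8$. By Lemma 2(a), the matrix $\mathbf X_{S_+}\operatorname{diag}(G(w'))$ has least singular value at least $c\sqrt n$.

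It follows that $\alpha$, $A$, $U$ and $P_+$ change by $O(n^{-10})$ between $w'$ and $w$. All conclusions pass to $w$, with the same $t$ and $\kappa$. For (c), we also use $P\preceq P_+$. ∎

### B Proof of Proposition 3

We use a leave-out argument in the spirit of El Karoui et al. (2013), removing a whole line of features at once.

*Step 1: stability.* Suppose that $\operatorname{av}((\sqrt\sigma-g_0)^2)=O(n^{-c})$. Then $\sigma_e\ge g_0^2/4$ for all but $o(d)$ entries. Lemma 2(a) gives $\mathbf X\operatorname{diag}(\sigma)\mathbf X^\top\succeq cd\,I$.

Adding the optimality inequalities for $\alpha$ and $\alpha^0$ yields
$$\|\sqrt\sigma(A-A^0)\|^2\le\langle(g_0^2-\sigma)A^0,A-A^0\rangle\le M\|(\sqrt\sigma-g_0)A^0\|\,\|\sqrt\sigma(A-A^0)\|.$$
By (4), it follows that
$$\|\alpha-\alpha^0\|=O(n^{-c}a_0).\tag{15}$$
This applies to $\sigma=G^2$, and also to $G^2$ or $g_0^2$ with one line set to zero.

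*Step 2: removing a line.* Let $Y$ consist of the columns of $\mathbf X$ in $\mathcal L$. Let $K_\sigma$ be the matrix $\mathbf X\operatorname{diag}(\sigma)\mathbf X^\top$ with those columns omitted. Define
$$\beta(\sigma,p)=\arg\max_{\beta\ge0}\big\{2\langle\mathbf 1-p,\beta\rangle-\beta^\top K_\sigma\beta\big\},\qquad\beta^0=\beta(g_0^2,0).$$
The optimality conditions give $\alpha=\beta(\sigma,YW_{\mathcal L})$.

Condition on the columns outside $\mathcal L$, which we may assume satisfy $K_\sigma\succeq cd\,I$. The map $p\mapsto\beta(\sigma,p)$ is $M/d$-Lipschitz, and $\langle p,\beta(\sigma,p)-\beta(\sigma,0)\rangle\le0$.

Fix $G$ and a nonzero $z\in\mathbb R^{\mathcal L}$. Put $\eta=Yz/\|z\|$, $\beta_1=\beta(\sigma,Yz)$, $\beta_2=\beta(\sigma,0)$, and
$$t_{\mathcal L}=-\langle\eta,\beta_1-\beta_2\rangle/\|z\|\in[0,M\|\eta\|^2/d].$$
Then
$$Y^\top\beta_1+t_{\mathcal L}z-Y^\top\beta^0=Y^\top(\beta_2-\beta^0)+\Pi_{z^\perp}Y^\top(\beta_1-\beta_2).$$
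The vector $\beta_2-\beta^0$ is independent of $Y$, and $\beta_1-\beta_2$ is independent of $Y\Pi_{z^\perp}$. With probability at least $1-e^{-n\log^2n}$, the right side therefore has norm at most
$$M\sqrt n\log n\,\big(\|\beta_2-\beta^0\|+\|\beta_1-\beta_2\|\big).$$
A net of size $e^{O(n\log n)}$ extends this to all admissible $G$ and all polynomially bounded $z$. The extension uses $t_{\mathcal L}$ from the nearest net point and adds an error $n^{-2}$. Taking $z=W_{\mathcal L}$ and using (15), we get
$$\big\|\big((1+t_{\mathcal L}G^2)A\big)_{\mathcal L}-Y^\top\beta^0\big\|=O(n^{1/2-c}a_0).\tag{16}$$

*Step 3: bounded $G$.* In this case (15) gives $\|W_{\mathcal L}\|=O(n^{-c})$, so only $\|z\|=O(n^{-c})$ is relevant. As a function of $\eta$, the gradient of $t_{\mathcal L}$ has norm at most $M\|\eta\|/d$. Outside a negligible probability, $t_{\mathcal L}$ is therefore within $n^{-c}$ of its conditional mean. Gaussian integration by parts identifies this mean as
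$$\mathbb E_\eta\operatorname{tr}\big[((K_\sigma)_{S_1,S_1})^{-1}\big],\qquad S_1=\operatorname{supp}\beta_1.$$

Let $S^0=\operatorname{supp}\alpha^0$ and $W^0=g_0^2A^0$. In the notation of Appendix A for constant weights, $S^0$ is the set of negative coordinates of
$$\mathbf XW^0-\mathbf 1-\chi\alpha^0=\|W^0\|(g-\kappa),$$
where $\chi\asymp d$ and $\|W^0\|\asymp1$. Likewise, $S_1$ is the set of negative coordinates of $K_\sigma\beta_1+\|z\|\eta-\mathbf 1-\chi\beta_1$.

Whenever $\|\eta\|\le2\sqrt N$, (15) shows that these two vectors differ in norm by $O(n^{-c}\sqrt N)$. The empirical distribution function of $g$ is within $O(n^{-c})$ of $\Phi$. Hence $|S_1\triangle S^0|=O(n^{-c}d)$.

The matrices $K_\sigma$ and $g_0^2\mathbf X\mathbf X^\top$ have all eigenvalues of order $d$, and they differ by $O(n^{-c}d^2)$ in nuclear norm. By interlacing and the resolvent identity, the trace above is within $O(n^{-c})$ of
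$$t_*=\operatorname{tr}\big[(g_0^2\mathbf X_{S^0}\mathbf X_{S^0}^\top)^{-1}\big].$$
The event $\|\eta\|>2\sqrt N$ contributes negligibly, because the trace is bounded. Thus (16) holds with $t_{\mathcal L}=t_*$.

*Step 4.* Apply this conclusion to $G=g_0\mathbf 1$ and compare norms. By independence, $\|Y^\top\beta^0\|/(a_0\sqrt{|\mathcal L|})\approx1$. We also have $\|A^0_{\mathcal L}\|/(a_0\sqrt{|\mathcal L|})\approx b_0$. Therefore $(1+t_*g_0^2)b_0\approx1$, that is, $t_*\approx1$.

It follows that $\|Y^\top\beta^0-a_0h^0_{\mathcal L}\|=o(\sqrt n\,a_0)$. Substituting this in (16) proves both assertions. ∎
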